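# Continuation in the penalty parameter: global convergence and optimal sample size for Helmholtz inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The penalty method of van Leeuwen and Herrmann replaces the PDE in a coefficient inverse problem by a quadratic penalty. They left open how the penalty parameter should be chosen and increased, and how robust the method is to the initial guess and to errors in the data and the physics. We answer these questions for the Helmholtz equation at frequency $\omega$ in dimension $n=2,3$, when one wavefield is sampled with noise at random interior points. A sample-split version of their alternating scheme, with an explicit sequence of penalty parameters, recovers a Hölder medium from an arbitrarily wrong initial guess. It needs no knowledge of sources or boundary conditions and no assumption on the rays. Any fixed accuracy is reached with $O(\omega^{n/2})$ sensors, the square root of the Nyquist number. For every accuracy down to wavelength resolution we give the required number of sensors, and we show that above this threshold it is optimal, up to logarithms, among all methods that tolerate the same errors. The optimal accuracy is attained at a finite penalty parameter.

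## 1. Introduction

Many imaging techniques estimate a coefficient $m$ of a partial differential equation (PDE) from samples $d$ of a solution $u$. With a sampling operator $P$, the usual formulation is

$$\min_{m,u}\ \tfrac12\|Pu-d\|^2\quad\text{s.t.}\quad A(m)u=q. \tag{1}$$

We consider the Helmholtz operator $A(m)=\Delta+\omega^2m$ in dimension $n\in\{2,3\}$, with sensors inside the region to be imaged. This is a standard model for elastography and, when $n=2$, for surface-wave tomography. The domain has unit size. A Nyquist grid then has of order $\omega^n$ points, and the PDE has of order $\omega^{n-1}$ independent propagating solutions.

### 1.1. Reduced, equation-error and penalty methods

The *reduced* method eliminates $u$ from (1) by solving the PDE. At high frequency it generally requires an initial guess that predicts the phase to within a cycle. The *equation-error* method [3] inserts the measured state into the PDE. This gives a linear problem for $m$, but calls for dense and accurate data. Van Leeuwen and Herrmann [1, 2] connected the two through

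$$\min_{m,u}\ \tfrac12\|Pu-d\|^2+\tfrac{\lambda}{2}\|A(m)u-q\|^2 . \tag{2}$$

Alternating between $u$ and $m$ in (2) is known as wavefield reconstruction inversion. The experiments in [1] suggest that a small $\lambda$ removes much of the dependence on the initial guess, and that a finite $\lambda$ gives all the accuracy the data allow. The choice of $\lambda$, a reliable continuation strategy and a characterization of the robustness are listed there as open problems.

Symes [4] showed that relaxation alone is not enough: in a one-dimensional transmission problem, (2) cycle-skips as (1) does. Convexity is known in limiting cases in which the measurements determine the state [5, 6]. Multiplier updates and lifting improve the behaviour in experiments [7, 8]. For noisy interior samples, convergence rates and polynomial-time algorithms are known when the PDE is fixed and the number of samples tends to infinity [9, 10]. Those results do not address sampling far below the Nyquist rate. Such sampling has been analysed for the linear problem of recovering a wavefield in a known medium [11].

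### 1.2. Motivation

For $P=I$ and $q=0$, the minimizing state in (2) is $(I+\lambda A^2)^{-1}d$. This is the mean of two solutions of a *damped* Helmholtz equation, with decay length

$$r=\omega\sqrt\lambda .$$

A model error $\delta$ causes a phase error $\omega r\delta$ over this length, so a poor model requires a small $\lambda$. On the other hand, only about $\omega^{n-1}/r$ components of the noise survive the reconstruction. A better model therefore permits a larger $\lambda$, which removes more noise and yields a better model again.

Moreover, the reconstructed state need not be accurate. It is enough that it correlates with the true state, provided its error is independent of the data used to update $m$. This allows the iteration to start with very few sensors.

### 1.3. Contributions and outline

Let the medium have Hölder regularity $s$, and let $\delta$ be the desired uniform accuracy. Define

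$$h=\delta^{1/s},\qquad \varphi=\omega h\delta,\qquad \frac1\ell=1+\frac{\varphi+\varphi^{2/(n+1)}}{h},$$

$$B=h^{-n}\Big(1+\frac1\varphi\Big)^2,\qquad Q=\frac{\omega^{n-1}}{\ell}. \tag{3}$$

Here $h$ is the resolution, $\varphi$ is the phase error across one resolution cell, and $\ell$ is the distance over which the PDE can be trusted. The numbers $B$ and $Q$ act as effective dimensions of the medium and of the state. We prove the following for noise of unit size, up to logarithmic factors.

* Continuation in $\lambda$ reaches accuracy $O(\delta)$, without a good initial guess, from
$$L\approx B+\sqrt{BQ}+\omega^{n/2}$$
sensors. The PDE only has to hold up to a relative error $\delta$. The last penalty parameter is $\lambda\approx(\ell/\omega)^2$ (Theorem 3.4).
* No method can do this with fewer than $B+\sqrt{BQ}$ sensors (Theorem 4.1).

Since $BQ\ge\omega^n\delta^{1-n/s}$, the bounds match at every accuracy when $s\le n$. For smoother media they match whenever $B+\sqrt{BQ}\ge\omega^{n/2}$. In three dimensions, the medium is thus recovered from far fewer samples than the wavefield has degrees of freedom.

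Our scheme differs from that of [1] in three ways. Missing data are filled with zeros, the state and the model are computed from different sensors, and repeated updates are combined by a median.

Several ideas have precedents. Aki [12] estimated wave speeds from correlations between pairs of sensors. Estimation from a square root of the dimension is familiar for quadratic functionals [13]. Our model update is an instrumental-variable method [14] applied to a weak form of the PDE [15]. Filters of shrinking bandwidth are used to estimate the frequency of a sinusoid [16].

Section 2 describes the sampling model. Section 3 presents the method and proves convergence, and section 4 proves the lower bounds. Section 5 treats practical aspects and section 6 works out examples. Sections 7 and 8 contain open problems and conclusions.

## 2. The sampling model

Fix $s>0$, $0<m_-<1<m_+$, $M>1$ and $0<\gamma\le\frac12$. Unless stated otherwise, positive constants $c,C$ depend only on these numbers and on $n$. The Hölder space $C^s$ is defined using derivatives of order less than $s$, so that $s=1$ means Lipschitz. Cubes are parallel to the axes. We write $\|\cdot\|$ for the $L^2$ norm and $[v]_K=|K|^{-1/2}\|v\|_{L^2(K)}$.

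Let $\Omega=(-1,1)^n$. Throughout, $\omega^{-s}\le\delta\le1$, so that $h\ge1/\omega$. For $\epsilon\ge0$ and $U\ge2$, the class $\mathcal C(\delta,\epsilon,U)$ consists of the pairs $(m^*,u)$ with $u\in H^2(\Omega)$ such that

$$m_-\le m^*\le m_+,\qquad \|m^*\|_{C^s(\Omega)}\le M,\qquad |u|\le U,$$

and, for every cube $K\subset\Omega$ of side $h$,

$$\gamma\le[u]_K\le\gamma^{-1},\qquad [A(m^*)u]_K\le\epsilon\,\omega^2 . \tag{4}$$

The first condition in (4) says that every cell is illuminated. The second allows a relative error $\epsilon$ in the physics. By packing and covering, (4) also holds on all larger cubes, up to factors $2^{n/2}$. No boundary condition is imposed.

We observe independent uniformly distributed points $x_1,\dots,x_L\in\Omega$ and

$$d_j=u(x_j)+\text{noise}.$$

The noise terms are independent of each other and of the points, with mean zero and variance $\sigma^2$. Put $V=U^2+\sigma^2$.

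A *batch* of $L_0$ sensors defines the zero-filled data $\tilde d\in H^{-2}(\mathbb R^n)$ by

$$\langle\tilde d,v\rangle=\frac{2^n}{L_0}\sum_{j\in\text{batch}}d_j\,\overline{v(x_j)} .$$

Its mean is $u$, extended by zero. For a fixed $v\in L^2$ the pairing is defined almost surely, and

$$\mathbb E\,|\langle\tilde d-u,v\rangle|^2\le CV\|v\|^2/L_0 . \tag{5}$$

We also use the standard interior estimate

$$\|\nabla w\|_{L^2(K')}\le C\big(\omega\|w\|_{L^2(K)}+\omega^{-1}\|\Delta w\|_{L^2(K)}\big) \tag{6}$$

for concentric cubes $K'\subset K$ whose boundaries are at least $1/\omega$ apart.

## 3. A penalty method with continuation

Let $m:\mathbb R^n\to[m_-,m_+]$ be the current model. Then $A=A(m)$ is self-adjoint with domain $H^2(\mathbb R^n)$. We reconstruct the state by

$$u_\lambda=\mathop{\rm argmin}_{w\in H^2(\mathbb R^n)}\ \tfrac12\|w\|^2-\operatorname{Re}\langle\tilde d,w\rangle+\tfrac\lambda2\|Aw\|^2 . \tag{7}$$

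This is (2) with $P=I$, $q=0$ and data $\tilde d$, without the term that is independent of $w$. With $S_\pm=(I\pm i\sqrt\lambda A)^{-1}$, extended to $H^{-2}$ by duality, we have

$$u_\lambda=S_+S_-\tilde d=\tfrac12(S_++S_-)\tilde d,\qquad \sqrt\lambda\,Au_\lambda=\tfrac1{2i}(S_--S_+)\tilde d . \tag{8}$$

The first lemma limits how much a damped wave can concentrate. Its proof combines a flux argument of the kind used for spectral clusters [17] with the exponential weights of Combes and Thomas [18].

**Lemma 3.1.** *Let $r=\omega\sqrt\lambda$ and $\rho=\max(r,1/\omega)$, and suppose that $\operatorname{Lip}(m)\le1/r$. For $f\in L^2$ and every cube $K$ of side $a\ge1/\omega$,*

$$\|S_\pm f\|_\infty^2\le C\omega^n\big((\omega r)^{-1}+(\omega r)^{-2}\big)\|f\|^2, \tag{9}$$

$$\|S_\pm f\|_{L^2(K)}\le C\min(1,a/r)^{1/2}\,\big\|e^{-c\operatorname{dist}(\cdot,K)/\rho}f\big\| . \tag{10}$$

*Proof.* For $w\in H^2$ put
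$$N(w)^2=\|w\|^2+\lambda\|Aw\|^2=\|(I\pm i\sqrt\lambda A)w\|^2 .$$
Writing $N=N(w)$, we first show that

$$\|w\|_\infty^2\le C\omega^n\big((\omega r)^{-1}+(\omega r)^{-2}\big)N^2,\qquad \|w\|^2_{L^2(K)}\le C\min(1,a/r)N^2 . \tag{11}$$

Since $n\le3$, Sobolev's inequality gives $\|w\|_\infty\le C\omega^{n/2}(\|w\|+\omega^{-2}\|\Delta w\|)$. Together with $\|Aw\|\le(\omega/r)N$, this proves (11) when $\omega r\le1$. Assume now that $\omega r\ge1$.

Take a finite smooth partition of unity in frequency. One member is supported in $|\xi|^2\le m_-/2$. One is supported in $|\xi|^2\ge2m_+$ and equals one near infinity. Each remaining member has compact support in a half-space $\pm\xi_i\ge2c_0>0$.

For a member $b$, put $v=b(D/\omega)w$. Estimating the convolution kernel gives $\|[m,b(D/\omega)]\|\le C\operatorname{Lip}(m)/\omega$. Hence
$$\|v\|\le CN,\qquad \|Av\|\le C(\omega/r)N .$$
For each of the first two members, one of the two terms of $Av$ has at least twice the norm of the other. Thus $\|v\|+\omega^{-2}\|\Delta v\|\le CN/(\omega r)$, and $v$ obeys both bounds in (11).

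Consider a remaining member, say with $\xi_1\ge2c_0$. Define the flux
$$J(t)=\operatorname{Im}\int_{x_1=t}\bar v\,\partial_1v .$$
Since $m$ is real, $J'(t)=\operatorname{Im}\int_{x_1=t}\bar vAv$. Therefore $|J|\le\|v\|\|Av\|\le C(\omega/r)N^2$.

Let $\eta$ be a real Schwartz function with $\eta\ge1$ on $[-1,1]$ and spectrum in $[-c_0,c_0]$. The function $v_t=\eta(\omega(x_1-t))v$ has spectrum in $\{\xi_1\ge c_0\omega,\ |\xi|\le C\omega\}$, so

$$c_0\omega\|v_t\|^2\le\operatorname{Im}\int\bar v_t\,\partial_1v_t=\int\eta(\omega(x_1-t))^2J(x_1)\,dx_1\le CN^2/r .$$

Bernstein's inequality $\|v_t\|_\infty^2\le C\omega^n\|v_t\|^2$ gives the first bound in (11). Covering $K$ by $C\omega a$ slabs of thickness $2/\omega$ gives the second. This proves (11), and with it (9).

To prove (10), let $g$ be $-c/\rho$ times the function $\operatorname{dist}(\cdot,K)$ mollified at scale $\rho$. Put $w=e^gS_\pm f$. Then

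$$(I\pm i\sqrt\lambda A)w=e^gf\pm i\sqrt\lambda\big(2\nabla g\cdot\nabla w+(\Delta g-|\nabla g|^2)w\big).$$

We have $\sqrt\lambda\le\rho^2$ and $\lambda\|\nabla w\|^2\le\lambda\|w\|\|\Delta w\|\le C\rho^2N(w)^2$. For small $c$, the last term therefore has norm at most $N(w)/2$. Thus $N(w)\le2\|e^gf\|$, and (11) yields (10). ∎

We now specify the method. It uses constants $\Lambda\ge1$, $\delta_0\le\frac12$ and $\kappa\le1$, which are fixed in the proofs. For $\delta\le\delta_0$ put $T=\lceil\log_2(1/\delta)\rceil$. Let $\delta_1,\delta_2,\dots$ be obtained by repeated halving, starting in $(\delta_0/2,\delta_0]$ and ending at $\delta$. There are at most $T$ stages. A subscript $k$ indicates that a quantity in (3) is evaluated at $\delta_k$. The penalty parameters are

$$\lambda_k=(r_k/\omega)^2,\qquad r_k=\frac{\kappa}{\ell_k^{-1}+T^2}. \tag{12}$$

Let $\Omega_0=[-0.9,0.9]^n$. Obtain $\Omega_k$ from $\Omega_{k-1}$ by reducing the half-width by $4\Lambda h_k+1/(5T)$. For small $\delta_0$, all these cubes contain $\Omega'=[-\frac12,\frac12]^n$.

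The *nodes* of stage $k$ are the points $z\in h_k\mathbb Z^n$ within sup-distance $h_k$ of $\Omega_k$. Fix $\chi\in C_c^\infty((-2,2)^n)$ with $\chi\ge0$ and $\chi=1$ on $[-1,1]^n$. For a node $z$ put

$$y=\frac{x-z}{\Lambda h_k},\qquad \chi_\alpha=y^\alpha\chi(y)\quad(|\alpha|<s),\qquad K_z=\{|y|_\infty\le3\}.$$

> **Algorithm 1.** Start from any $m^0:\mathbb R^n\to[m_-,m_+]$ with $\operatorname{Lip}(m^0)\le\omega$, for instance a constant. At stage $k$:
>
> 1. Take two unused batches $\tilde d,\tilde d'$. Compute $u_\lambda$ from (7) with $m=m^{k-1}$ and $\lambda=\lambda_k$.
> 2. At each node, find the real polynomial $p$ of degree less than $s$ that solves
> $$\operatorname{Re}\langle\tilde d',A(p)(\chi_\alpha u_\lambda)\rangle=0,\qquad|\alpha|<s. \tag{13}$$
> Take $p=1$ if this linear system is singular.
> 3. Perform steps 1 and 2 a total of $\lceil CT\rceil$ times. At each node, take the median of each coefficient of $p$ in the basis $y^\alpha$.
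> 4. Glue these polynomials using the hat functions of the grid, and clip the result to $[m_-,m_+]$. Extend it from $\Omega_k$ to $\mathbb R^n$ by nearest-point projection. This is $m^k$.

*Remark.* If $\tilde d'$ is replaced by $u_\lambda$, then (13) is the normal equation for minimizing $\int\chi|A(p)u_\lambda|^2$. It is thus the equation-error step of [1], with one copy of the state replaced by independent data.

In the next two lemmas we condition on the earlier stages. We assume that $(m^*,u)\in\mathcal C(\delta,\delta,U)$ and that $m=m^{k-1}$ satisfies

$$|m-m^*|\le C_1\delta_k\ \text{ on }\Omega_{k-1},\qquad \operatorname{Lip}(m)\le C_1(1+\omega\delta_k), \tag{14}$$

for some $C_1\ge1$. Constants $C'$ may depend on $C_1$ and $\kappa$, while unprimed constants do not.

**Lemma 3.2.** *Let $0<c_*\le1$. Suppose that $\delta_0$ is small enough in terms of $c_*$, and that $\kappa$ is small enough in terms of $c_*$ and $C_1$. Then, for each $K=K_z$,*

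$$[\,\mathbb E S_\pm\tilde d-u\,]_K\le c_*,\qquad \mathbb E\,[S_\pm\tilde d]_K^2\le C'\Big(1+\frac{VT^2Q_k}{L_0}\Big). \tag{15}$$

*Proof.* Write $r=r_k$. Since $\ell_k^{-1}\ge1+\omega\delta_k$, Lemma 3.1 applies when $\kappa\le1/C_1$.

Choose a cutoff $\zeta$ supported in $\Omega_{k-1}$ and equal to one within distance $1/(10T)$ of $K$, with derivatives of order $j$ bounded by $CT^j$. On $K$ we have $\mathbb ES_\pm\tilde d-u=S_\pm(f_1+f_2)$, where

$$f_1=\mp i\sqrt\lambda\,\zeta Au,\qquad f_2=(1-\zeta)u\mp i\sqrt\lambda\,[\Delta,\zeta]u .$$

By (4) and (14), the root mean square of $f_1$ on every cube of side $h_k$ is at most $CC_1\omega r\delta_k$. The weighted norm in (10) is therefore at most $CC_1\omega r\delta_k\max(r,h_k)^{n/2}$. By (10) and (12),

$$[S_\pm f_1]_K\le CC_1\,\varphi_k\,\frac r{h_k}\max\Big(1,\frac r{h_k}\Big)^{(n-1)/2}\le CC_1\kappa .$$

By (6), $\|\nabla u\|_{L^2(\Omega_0)}\le C\omega$. As $r\le T^{-2}$, it follows that $\|f_2\|\le C$. Moreover, $f_2$ vanishes within distance $1/(10T)$ of $K$. Hence

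$$[S_\pm f_2]_K\le C\,2^{nT/(2s)}\exp\big(-c\min(T/\kappa,\ \omega/T)\big).$$

Since $\omega\ge2^{(T-1)/s}$ and $T\ge\log_2(1/\delta_0)$, this is at most $c_*/2$ for small $\delta_0$ and $\kappa$. The first bound follows.

For the second, let $(e_i)$ be an orthonormal basis of $L^2(K)$. Applying (5) to each $S_\pm^*e_i$ and summing gives

$$\mathbb E\|S_\pm(\tilde d-u)\|^2_{L^2(K)}\le\frac{CV}{L_0}\|1_KS_\pm\|_{\rm HS}^2\le\frac{CV}{L_0}|K|\,\|S_\pm\|^2_{L^2\to L^\infty}.$$

We have $\ell_k^{-1}+T^2\le C\omega$, so $\omega r\ge c\kappa$. By (9), the last squared norm is at most $C'T^2Q_k$. ∎

*Remark.* The second bound in (15) can be very large, so $u_\lambda$ may consist mostly of noise. The next lemma shows that it is still a useful test function.

**Lemma 3.3.** *For suitable $\Lambda$ and $c_*$, there is a constant $C_2=C_2(C_1,\kappa)$ with the following property. If*
$$L_0\ge C_2VT\big(B_k+\sqrt{B_kQ_k}\big),$$
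*then at each node, with probability at least $3/4$, the coefficients of the solution of (13) differ by at most $C\delta_k$ from those of the Taylor polynomial $p^*$ of $m^*$ at that node.*

*Proof.* We drop the subscript $k$ and put $K=K_z$. Write $p-p^*=\sum_\beta t_\beta y^\beta$. Then (13) reads $\omega^2Gt=-b$, with

$$G_{\alpha\beta}=\operatorname{Re}\langle\tilde d',y^\beta\chi_\alpha u_\lambda\rangle,\qquad b_\alpha=\operatorname{Re}\langle\tilde d',A(p^*)(\chi_\alpha u_\lambda)\rangle .$$

Let $G^0_{\alpha\beta}=\int y^\beta\chi_\alpha|u|^2$. A polynomial of degree less than $s$ with unit coefficient vector has modulus at least $2c$ somewhere in $[-1,1]^n$, and its gradient is bounded on that cube. For $\Lambda$ large enough in terms of $s$ and $n$, its modulus is therefore at least $c$ on a subcube of side $1/\Lambda$. This subcube has side $h$ in the variable $x$, so (4) gives

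$$G^0\succeq ch^nI . \tag{16}$$

Put $f=A(p^*)u$. Taylor's theorem and (4) give $[f]_K\le C\omega^2\delta$. Integrating by parts in $b_\alpha$, we find

$$G_{\alpha\beta}-G^0_{\alpha\beta}=\operatorname{Re}\Big(\langle\tilde d'-u,\,y^\beta\chi_\alpha u_\lambda\rangle+\langle y^\beta\chi_\alpha u,\,u_\lambda-\mathbb Eu_\lambda\rangle+\langle y^\beta\chi_\alpha u,\,\mathbb Eu_\lambda-u\rangle\Big),$$

$$b_\alpha=\operatorname{Re}\Big(\langle\tilde d'-u,\,A(p^*)(\chi_\alpha u_\lambda)\rangle+\langle\chi_\alpha f,\,u_\lambda-\mathbb Eu_\lambda\rangle+\langle\chi_\alpha f,\,\mathbb Eu_\lambda\rangle\Big).$$

By (8) and (15), the third terms are bounded by $Cc_*h^n$ and $C\omega^2\delta h^n$, respectively.

In the second terms, move $S_+S_-$ to the other side and apply (5). As $\|S_+S_-\|\le1$, their mean squares are at most $CVh^n/L_0$ and $CV\omega^4\delta^2h^n/L_0$.

For the first terms we expand

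$$A(p^*)(\chi_\alpha u_\lambda)=\chi_\alpha Au_\lambda+\omega^2(p^*-m)\chi_\alpha u_\lambda+2\nabla\chi_\alpha\cdot\nabla u_\lambda+(\Delta\chi_\alpha)u_\lambda .$$

Since $\omega\delta+1/h\ge\omega^{1/(s+1)}\ge cT^2$, formula (12) gives $\lambda^{-1/2}\le C'(\omega^2\delta+\omega/h)$. Using (6), (14) and $h\ge1/\omega$, we obtain

$$\|A(p^*)(\chi_\alpha u_\lambda)\|\le C'\omega^2\delta\Big(1+\frac1\varphi\Big)\Big(\|u_\lambda\|_{L^2(K)}+\|\sqrt\lambda Au_\lambda\|_{L^2(K)}\Big).$$

Now apply (5) to $\tilde d'$, conditionally on $\tilde d$, and then use (8) and (15). Altogether, the random terms in $G$ and $b$ have root mean square at most $C'\tau h^n$ and $C'\tau\omega^2\delta h^n$, where

$$\tau^2=\frac{VB}{L_0}\Big(1+\frac{VT^2Q}{L_0}\Big)\le\frac1{C_2}+\frac1{C_2^2}.$$

Choose $c_*$ small in terms of (16), and then $C_2$ large. By Chebyshev's inequality, with probability at least $3/4$ we have $\|G^{-1}\|\le Ch^{-n}$ and $|b|\le C\omega^2\delta h^n$. Hence $|t|\le C\delta$. ∎

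The constant in this conclusion does not depend on the constant $C_1$ in the hypothesis. This is what makes continuation work.

**Theorem 3.4 (global convergence).** *There are constants $\delta_0,C_0,C$, and a choice of the constants in Algorithm 1, such that the following holds. Let $\omega^{-s}\le\delta\le\delta_0$ and $(m^*,u)\in\mathcal C(\delta,\delta,U)$. If*

$$L\ge C\,(U^2+\sigma^2)\,\log^3(1/\delta)\,\big(B+\sqrt{BQ}+\omega^{n/2}\big), \tag{17}$$

*then, for every initial guess allowed in Algorithm 1, the final iterate $\hat m$ satisfies*

$$\|\hat m-m^*\|_{L^\infty(\Omega')}\le C_0\delta$$

*with probability at least $1-\delta$.*

*Proof.* Divide the sensors equally among the $O(T^2)$ batches. We first check that the batches are large enough for every stage.

The quantity $B$ decreases as a function of $\delta$. In the range $\varphi\le1$,
$$BQ\asymp\omega^{n-1}h^{-n}\varphi^{-2}\big(1+\varphi^{2/(n+1)}/h\big),$$
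and the right side also decreases with $\delta$. In the range $\varphi\ge1$ we have $BQ\asymp\omega^n\delta^{1-n/s}$, where the right side is monotone. Thus $B_k\le B$ and $B_kQ_k\le C(BQ+\omega^n)$. So (17) supplies the batch size required in Lemma 3.3.

Suppose that (14) holds at stage $k$. The medians obey the bound of Lemma 3.3 whenever more than half of the repetitions do. By Hoeffding's inequality, with $\lceil CT\rceil$ repetitions this fails with probability at most $e^{-CT/8}$. There are $O(T\delta^{-n/s})$ nodes over all stages, so the total failure probability can be made at most $\delta$.

Suppose that no failure occurs. Let $p_z$ be the median polynomials and $\psi_z$ the hat functions. On the support of $\psi_z$,
$$|p_z-m^*|\le C\delta_k,\qquad |\nabla p_z|\le C(1+\delta_k/h_k).$$
On $\Omega_k$ we have $\sum\psi_z=1$, and hence
$$\nabla\sum\psi_zp_z=\sum(p_z-m^*)\nabla\psi_z+\sum\psi_z\nabla p_z .$$
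Clipping and extension preserve the resulting bounds. Therefore

$$|m^k-m^*|\le C_0\delta_k\ \text{ on }\Omega_k,\qquad\operatorname{Lip}(m^k)\le C_0(1+\omega\delta_k),$$

with $C_0$ independent of $C_1$.

Now fix $\Lambda,c_*,C_0,\delta_0$ in this order. Put $C_1=\max(2C_0,2m_+/\delta_0)$, and then fix $\kappa$ and $C_2$. The initial guess satisfies (14), and each stage establishes (14) for the next. ∎

## 4. Lower bounds

In this section the noise is circular complex Gaussian. An *estimator* is any function of the observations, with no limit on its cost.

**Theorem 4.1 (optimality).** *Fix $C_0>0$ and $\epsilon_0>0$. There are constants $c,C,\bar\delta$, depending also on $C_0$ and $\epsilon_0$, such that the following holds for $\omega^{-s}\le\delta\le\bar\delta$. In each of the cases*

1. *$\epsilon=0$, $U=2$ and $L\le c\sigma^2B$;*
2. *$\epsilon=\epsilon_0\delta$, $U=C\sqrt{\log\omega}$ and $L\le c\sigma^2\sqrt{BQ/\log\omega}$;*
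3. *$0<\epsilon\le1$, $U=2$, $\sigma\ge0$ and $L\le c(\epsilon\omega)^{n/2}$,*

*every estimator $\hat m$ satisfies $|\hat m(0)-m^*(0)|>C_0\delta$ with probability at least $1/4$ for some $(m^*,u)\in\mathcal C(\delta,\epsilon,U)$.*

*Proof.* We use Le Cam's method [19, ch. 2]. It suffices to find two media that differ by more than $2C_0\delta$ at the origin, with admissible, possibly random, wavefields whose observations have total variation distance at most $1/2$. By Pinsker's inequality, this distance is at most $(\mathrm{KL}/2)^{1/2}$, where KL denotes the Kullback–Leibler divergence.

Fix a smooth real function $\psi$ supported in the unit ball, odd in the first variable, with $\partial_1\psi(0)=1$. For a large constant $\Lambda_1$, put

$$t=3C_0\delta,\qquad a=\Lambda_1h,\qquad\Psi(x)=ta\,\psi(x/a).$$

If $f$ has bounded derivatives of every order, then $tf(x/a)$ has $C^s$ norm $O(\Lambda_1^{-s})$. Thus $1+tf(x/a)$ is an admissible medium when $\Lambda_1$ is large and $\delta$ is small.

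**Case 1.** Let $m_0=1$ and $u_0=e^{i\omega x_1}$. In the variable $y=x/a=(y_1,y')$, solve the transport equation

$$2(e_1+t\nabla\psi)\cdot\nabla b+t\Delta\psi=0,\qquad b=0\ \text{ for }y_1\le-1 .$$

Its characteristics satisfy

$$\frac{dy'}{dy_1}=\frac{t\nabla_{y'}\psi}{1+t\partial_1\psi},\qquad\frac{db}{dy_1}=-\frac{t\Delta\psi}{2(1+t\partial_1\psi)} .$$

Both right sides are odd in $y_1$, so $y'$ and $b$ are even along every characteristic. Hence $b$ vanishes for $|y_1|\ge1$. It also vanishes for $|y'|\ge1$, and each of its derivatives is $O(t)$.

The function $u_1=e^{b(x/a)+i\omega(x_1+\Psi)}$ solves $A(m_1)u_1=0$ exactly, with the real coefficient

$$m_1=|e_1+t\nabla\psi|^2-(\omega a)^{-2}\big(\Delta b+|\nabla b|^2\big).$$

Since $\omega a\ge\Lambda_1$, we have $m_1(0)-1\ge t$, and both pairs are admissible. Moreover, $u_1-u_0$ is bounded by $C\min(1,\varphi)$ and supported on a set of volume $Ch^n$. Thus

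$$\mathrm{KL}=2^{-n}\sigma^{-2}L\|u_1-u_0\|^2\le CL/(\sigma^2B),$$

which proves case 1.

**Case 2.** By case 1 we may assume that $Q\ge B$. If $\varphi\ge1$, then $\omega h\ge\omega^{s/(s+1)}$. If $\varphi\le1$, then $Q\ge B$ implies $3(\omega h)^{n+1+2s}\ge\omega^{2s}$. In both situations,

$$\omega h\ge c\,\omega^{c}. \tag{18}$$

Also, $\omega\ge\bar\delta^{-1/s}$ is as large as we wish.

Fix a small $\beta>0$. We will construct a smooth map $F$ from $\mathbb R^n$ to the unit sphere of a Hilbert space, with $\|\nabla F\|\le C\omega$, such that

$$\|(\Delta+\omega^2)F(x)\|\le C_\beta\,\omega^2\delta/\log\omega\quad\text{for all }x, \tag{19}$$

$$\|(\nabla-i\omega e_1)F(x)\|\le3\beta\omega\quad\text{for }|x|\le a, \tag{20}$$

$$\int_{\mathbb R^{n-1}}|\langle F(x_1,x'),v\rangle|^2dx'\le C_\beta\,\omega^{1-n}\|v\|^2\quad\text{for all }x_1,v, \tag{21}$$

$$\int_\Omega|\langle F(x),F(y)\rangle|^2dx\le C_\beta\log\omega/Q\quad\text{for }|y|\le a . \tag{22}$$

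*Construction.* Choose a smooth function $\alpha$ supported in $\{|\xi|<\beta\}\subset\mathbb R^{n-1}$, with $\|\alpha\|=1$. Put
$$\nu(\xi)=\big(\sqrt{1-|\xi|^2},\xi\big),\qquad E_x(\xi)=\alpha(\xi)e^{i\omega\nu(\xi)\cdot x}.$$
The map $x\mapsto E_x\in L^2(\mathbb R^{n-1})$ solves the Helmholtz equation and satisfies (20) with $2\beta$ in place of $3\beta$. It satisfies (21) by Plancherel's theorem.

If $\varphi\ge1$, put $\tau_0=\omega\delta/\log\omega$ and define $F(x)(\xi,\tau)=E_x(\xi)e^{i\tau x_1}$, where $\tau\in[0,\tau_0]$ carries normalized Lebesgue measure. Properties (19)–(21) follow directly. Also,
$$|\langle F(x),F(y)\rangle|\le|\langle E_x,E_y\rangle|\,\min\Big(1,\frac{2}{\tau_0|x_1-y_1|}\Big).$$
By (21) for $E$, the integral in (22) is at most $C_\beta\omega^{1-n}/\tau_0$. Since $Q\le3\omega^n\delta$, this proves (22).

If $\varphi<1$, we make the waves that pass through the ball $|x|\le a$ lose their coherence at distance
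$$R=h\,\varphi^{-2/(n+1)}\log\omega\ \ge\ 8a .$$
Let $\Pi$ be the orthogonal projection onto functions of $\xi$ with spectrum in $\{|\eta|\le4\omega a\}$. Let $\vartheta$ be a fixed smooth function of $|x|/R$, equal to $0$ for $|x|\le R$ and to $\pi/2$ for $|x|\ge2R$. Define

$$F(x)=\big((I-\Pi)E_x,\ \cos\vartheta(x)\,\Pi E_x,\ \sin\vartheta(x)\,\Pi E_x\big).$$

Properties (20) and (21) are inherited from $E$. The Fourier transform of $E_x$ is

$$\widehat E_x(\eta)=\int\alpha(\xi)\,e^{i\nu(\xi)\cdot(\omega x-(0,\eta))}\,d\xi .$$

The Fourier transform of a smooth density on the sphere is $O(|X|^{-(n-1)/2})$ at the point $X$ [20, ch. VIII]. For $|x|\ge8a$ we therefore have
$$\|\Pi E_x\|+\omega^{-1}\|\Pi\nabla E_x\|\le C_\beta(a/|x|)^{(n-1)/2}.$$
Only derivatives of $\vartheta$ contribute to $(\Delta+\omega^2)F$, so

$$\|(\Delta+\omega^2)F\|\le C_\beta\frac\omega R\Big(\frac aR\Big)^{(n-1)/2}\le C_\beta\frac{\omega^2\delta}{(\log\omega)^{(n+1)/2}} .$$

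This proves (19).

For $|y|\le a$ and $|\eta|\ge4\omega a$, the phase in $\widehat E_y(\eta)$ has gradient at least $|\eta|/2$. Repeated integration by parts and (18) give $\|(I-\Pi)E_y\|\le C_\beta/\omega$. Furthermore,
$$\langle F(x),F(y)\rangle=\langle E_x,(I-\Pi)E_y\rangle+\cos\vartheta(x)\,\langle E_x,\Pi E_y\rangle .$$
By (21) for $E$, the integral in (22) is at most $C_\beta\omega^{1-n}(\omega^{-2}+\min(1,R))$. Since $R\ge1/\omega$ and $\min(1,R)/\ell\le1+2\log\omega$, this proves (22).

*The two hypotheses.* Let $u_0$ be the centred circular Gaussian field with covariance $\langle F(x),F(y)\rangle$. Put
$$m_0=1,\qquad m_1=|e_1+\nabla\Psi|^2,\qquad u_1=e^{i\omega\Psi}u_0 .$$
Then $m_1(0)-m_0\ge2t$ and $|u_1|=|u_0|$. A direct computation gives

$$e^{-i\omega\Psi}A(m_1)u_1=A(m_0)u_0+2i\omega\nabla\Psi\cdot(\nabla-i\omega e_1)u_0+i\omega(\Delta\Psi)u_0 . \tag{23}$$

We check admissibility using standard Gaussian inequalities [21]. Cover $\Omega$ by a grid of $O(\omega^n)$ cubes $K$ of side $h/10$.

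* Since $\|\nabla F\|\le C\omega$, Dudley's inequality gives $\sup_\Omega|u_0|\le C\sqrt{\log\omega}$ with probability at least $0.99$.
* The covariance operator on $L^2(K)$ has trace $|K|$ and, by (21), norm at most $C_\beta h\omega^{1-n}$. Hence $0.9\le[u_0]_K\le1.1$ except with probability $2\exp(-c_\beta(\omega h)^{n-1})$.
* By (19), $[A(m_0)u_0]_K\le C_\beta\omega^2\delta/\sqrt{\log\omega}$ except with probability $\omega^{-n-1}$.
* The last two terms in (23) have expected squared $L^2$ norm at most $Ch^n\omega^4\delta^2(\beta+1/(\omega a))^2$, with $C$ independent of $\beta$.

Choose $\beta$ small in terms of $\epsilon_0$, and then $\bar\delta$ small. Every cube of side $h$ contains $9^n$ grid cubes and is covered by $11^n$ of them. By (18), a union bound and Markov's inequality, both pairs are admissible with probability at least $0.95$. Conditioning on this event increases the total variation distance by at most $0.1$.

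Before conditioning, and given the sensor positions, the data are centred Gaussian vectors with covariance matrices $\Sigma_0,\Sigma_1\succeq\sigma^2I$. The sum of the two divergences is
$$\operatorname{tr}\big(\Sigma_0^{-1}(\Sigma_1-\Sigma_0)\Sigma_1^{-1}(\Sigma_1-\Sigma_0)\big)\le\sigma^{-4}\|\Sigma_1-\Sigma_0\|_{\rm F}^2 .$$
The $(i,j)$ entry of $\Sigma_1-\Sigma_0$ has modulus
$$\big|e^{i\omega(\Psi(x_i)-\Psi(x_j))}-1\big|\;|\langle F(x_i),F(x_j)\rangle| .$$
It vanishes if $i=j$, or if neither point lies in the ball $|x|\le a$. Averaging over the positions and using (22), we get

$$\mathrm{KL}\le C\sigma^{-4}L^2\,h^n\min(1,\varphi)^2\,\frac{\log\omega}Q\le\frac{CL^2\log\omega}{\sigma^4BQ}.$$

This proves case 2.

**Case 3.** Let $\chi$ be the cutoff from section 3, and let $(\xi_z)_{z\in\mathbb Z^n}$ be independent and uniform on $[0,2\pi)$. For $\mu=1$ and for $\mu=\min(m_+,M)^{1/2}$, put

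$$m^*=\mu^2,\qquad u=e^{i(\omega\mu x_1+\Theta)},\qquad\Theta(x)=\sum_z\xi_z\,\chi(x/b-z),\qquad b=\frac{C}{\epsilon\omega}.$$

Then $|u|=1$, and $|A(m^*)u|\le\epsilon\omega^2$ if $C$ is large. At every point some $\chi(x/b-z)$ equals one, so $\Theta(x)$ is uniform modulo $2\pi$. Its values at points with mutual sup-distances greater than $4b$ are independent.

The sensors are separated in this way except with probability $CL^2b^n\le1/2$. On that event, the data have the same law for both values of $\mu$. ∎

*Remark.* In case 1 the two wavefields agree outside a small set. That bound therefore persists when the sources and all boundary data are known. Case 3 persists for any number of experiments recorded by the same sensors, by taking independent copies of $\Theta$.

## 5. Algorithm

### 5.1. Solving the augmented PDE

By (8), the fourth-order normal equations of (7) need not be formed. It is enough to solve with the shifted operator $A-i\lambda^{-1/2}$. Since $S_-f=\overline{S_+\bar f}$, one factorization serves both signs and all repetitions of a stage.

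### 5.2. Choosing $\lambda$

The iteration starts at $\lambda\asymp\omega^{-4}$, where the decay length is comparable with a wavelength. As long as $\varphi_k\ge1$, formula (12) reads

$$\lambda_k\asymp\omega^{-4}\delta_k^{-2}.$$

Each stage then halves the error and multiplies $\lambda$ by about four. When $\varphi_k<1$, the decay length is limited instead by errors that focus on a single cell, which accounts for the exponent $2/(n+1)$ in (3). The second construction in the proof of case 2 shows that this limitation affects every method.

### 5.3. Complexity estimates

The method needs $O(\log(1/\delta))$ factorizations and $O(\log^2(1/\delta))$ damped Helmholtz solves, whatever the initial error. The systems (13) have bounded size and are independent of each other. Only one state is stored at a time.

## 6. Case studies

We evaluate the bounds in four situations. In the first three, $\sigma=1$.

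### 6.1. Fixed accuracy

Fix a small $\delta$, a physics error $0<\epsilon\le\delta$ and $U$, and let $\omega\to\infty$. By Theorem 3.4, $C\omega^{n/2}$ sensors suffice. By case 3 of Theorem 4.1, $c\,\omega^{n/2}$ sensors do not, even without noise. The threshold is therefore of order $\omega^{n/2}$, with no logarithmic gap.

### 6.2. 3D Lipschitz media

For $n=3$ and $s=1$, the upper and lower bounds give the following, up to logarithms.

| Accuracy | Necessary and sufficient $L$ | Last $\lambda$ |
|---|---|---|
| $\omega^{-1/2}\le\delta\ll1$ | $\omega^{3/2}\delta^{-1}$ | $\omega^{-4}\delta^{-2}$ |
| $\omega^{-9/14}\le\delta\le\omega^{-1/2}$ | $\omega^{1/4}\delta^{-7/2}$ | $\omega^{-3}$ |
| $\omega^{-1}\le\delta\le\omega^{-9/14}$ | $\omega^{-2}\delta^{-7}$ | $\omega^{-3}$ |

In the first range the error decreases like $1/L$, although the data are noisy and the unknown is a function. The reason is that additional sensors both average the noise and permit a larger $\lambda$.

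### 6.3. Smooth media

Let $s>n+3$ and $\delta=\omega^{-3s/(2s+n+3)}$. Then $B\le C\omega$ and $BQ\le C\omega^n$. For fixed $U$, a total of $O(\omega^{n/2}\log^3\omega)$ sensors therefore gives an error $o(1/\omega)$. The phase error along any path of bounded length then tends to zero, which is the classical requirement for avoiding cycle-skipping.

### 6.4. Abundant noisy data

Let $\sigma\ge1$, $\varphi\le1$ and $B\ge Q$. Up to logarithms, the method reaches

$$\delta\approx\Big(\frac{\sigma^2}{L\omega^2}\Big)^{s/(2s+n+2)} .$$

By case 1 of Theorem 4.1, this worst-case rate cannot be improved even with exact physics and known sources. In particular, a global minimizer of the constrained problem (1), however regularized, cannot have a better one.

## 7. Discussion

The results rely on interior sensors. They do not show that the penalty method avoids cycle-skipping for surface data, and they are consistent with [4]. They also concern Algorithm 1 rather than the stationary points of the unmodified objective (2).

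The lower bound $\sqrt{BQ}$ uses a physics error equal to a fixed, arbitrarily small, fraction of the target accuracy. When the PDE holds exactly, we have proved optimality only in the range $B\ge Q$. For $s>n$ we also make no claim of optimality below $\omega^{n/2}$ sensors.

The analysis assumes exact PDE solves and known class parameters. Its constants have not been optimized, and we have not tested the method numerically. It would be useful to select the stopping stage from the data and to reuse all sensors at every stage.

## 8. Conclusions

For randomly sampled Helmholtz wavefields, the penalty parameter sets the distance over which the PDE is trusted. Matching this distance to the current model error gives an explicit continuation strategy that converges without a good initial guess. It starts from the square root of the Nyquist number of sensors and tolerates errors in both the data and the physics. Above that threshold, it attains the best possible accuracy, up to logarithms, with a finite penalty parameter.
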